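\documentclass[]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{question}[theorem]{Question}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Pointwise convergence of a deep neural network]
{A short proof of pointwise convergence of a deep neural network
for the indicator function of a ball}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In this paper we give a short proof of the theorem of Kawasumi and Yoneda that a
certain ReLU network, trained by gradient descent, converges at every point to the
indicator function of a ball. One telescoping sum replaces their analysis of the
level sets of the network. It gives the rate $t^{-1/3}$ with no largeness condition on
the initial weights, and with a constant depending only on the dimension and the width.
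Their theorem is formulated with the directions of the weights constant in time.
We show that its rate fails if the directions are left free, and that, for large
initial weights, the convergence to the indicator function of the ball still holds.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we simplify the proof of the main theorem of Kawasumi and Yoneda \cite{KY}.
Fix a dimension $d\geq 2$, and put
\[
Q:=[-1,1)^d,\qquad B:=\{x\in\mathbb{R}^d:|x|\leq 1/2\},\qquad f^\circ:=\chi_B .
\]
We write $|A|$ for the Lebesgue measure of a set $A$.
A model $f_N(W,x)$ with parameters $W=\{w_j\}_j$ is trained by the gradient descent
\begin{equation}\label{GD}
w^{t+1}_j=w^t_j-\nabla_{w_j}E(W^t),\qquad
E(W):=\frac12\int_Q|f_N(W,x)-f^\circ(x)|^2dx .
\end{equation}
The outcome of the training is $f_N^\circ(x):=\lim_{t\to\infty}f_N(W^t,x)$, wherever this
limit exists. The following question is posed in \cite{KY}.

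\begin{question}\label{question}
Can the initial parameters be chosen, for each $N$, in such a way that
$f^\circ_N(x)\to f^\circ(x)$ as $N\to\infty$ at every $x\in Q$?
\end{question}

We recall the earlier work on this question. For spherical partial sums of Fourier
series the answer is negative: Kuratsubo \cite{K} proved that, for $d\geq5$, the partial
sums of $f^\circ$ diverge at every rational point. Kawasumi and Yoneda \cite{KY} designed a
deep ReLU network for which they obtained a positive answer, together with the rate
$t^{-1/3}$. They find the linear regions of the network by back propagation, and describe
the level sets in each region by a second induction over the layers. They then estimate
the areas of these level sets and the derivatives of the areas, and compare the growth of
each weight with an ODE. This requires large initial weights, and the constants
depend on the smallest facet of a polytope. Divergence of the parameters for an indicator
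target had been proved, for shallow networks in one dimension, by Gallon, Jentzen and
Lindner \cite{GJL}.

Our proof does not estimate the growth of any weight. Its idea is the following.
Each neuron of the first layer has a hyperplane tangent to $B$, and its error
within distance $\epsilon$ of this hyperplane is $O(\epsilon)$ at each step. An error $e$
at a larger distance lengthens its weight by at least $\epsilon e$, and no such error
occurs once the length has reached $1/\epsilon$. The error accumulated in $t$ steps is
therefore $O(\epsilon t+\epsilon^{-2})$, and we choose $\epsilon=t^{-1/3}$.

This way of counting is in the spirit of the mistake bound for the perceptron \cite{No}.
We also use the standard fact that a binary tree of ReLU units computes a minimum
(see \cite{ABMM,DHP}). The network, its division into regions $D_j$ and the limiting
polytope come from \cite{KY}, but no result of these papers is assumed.

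Section 2 describes the network and states the results, and Section 3 contains the whole
proof of the main theorem. The two appendices are not used in that proof.
Appendix \ref{A} treats moving directions, and Appendix \ref{B} disproves two stronger
readings of the statement in \cite{KY}.

\section{The deep neural network case}

Let $N=2^n$ and $h(y):=\max\{y,0\}$. The parameters are nonzero vectors
$w_1,\dots,w_N\in\mathbb{R}^d$, and the first layer is
\[
z^1_j:=h(w_j\cdot x+b_j),\qquad b_j:=\frac{|w_j|}{2}+1 .
\]
For $1\leq k\leq n$ and $1\leq J\leq 2^{n-k}$, the layers $2k$ and $2k+1$ send the pair
$(p,q)=(z^{2k-1}_{2J-1},z^{2k-1}_{2J})$ to
\begin{equation}\label{gate}
z^{2k+1}_J:=h\Big(\frac{p+q}{2}\Big)-h\Big(\frac{p-q}{2}\Big)-h\Big(\frac{q-p}{2}\Big).
\end{equation}
The output is $f_N:=\min\{z_1^{2n+1},1\}$.

Write $w_j=a_j\tau_j$ with $a_j:=|w_j|$, and define the polytope
\[
P(W):=\{x\in Q:\ \tau_j\cdot x\geq -1/2\ \text{ for all } j\}\supset B,
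\qquad P_N:=P(W^0).
\]
The uniform distribution condition of \cite{KY} says that $P_N$, up to its boundary,
tends to the ball. We need it only in the weak form
\begin{equation}\label{uniform}
|P_N\setminus B|\to0\qquad(N\to\infty),
\end{equation}
which follows from either pointwise or Hausdorff convergence of the sets.

The theorem of \cite{KY} is formulated with the directions $\tau_j$ independent of $t$.
In that situation \eqref{GD} becomes
\begin{equation}\label{radial}
a_j^{t+1}=a_j^t-\partial_{a_j}E(W^t),\qquad \tau_j^{t+1}=\tau_j^t ,
\end{equation}
and this is the iteration analysed there. We prove the theorem in the following
stronger form, in which the largeness condition $|w_j^0|>1/\delta$ is dropped and the
constant is explicit.

\begin{theorem}\label{main}
Let $W^t$ be generated by \eqref{radial} from any nonzero initial weights.
Then, as $t\to\infty$, $f_N(W^t)$ converges at every point of $Q$ to
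$f_N^\circ=\chi_{P_N}$, and
\begin{equation}\label{rate}
\|f_N(W^t)-f_N^\circ\|^r_{L^r(Q)}\leq C_dN\,t^{-1/3}
\qquad(t\geq1,\ 1\leq r<\infty),
\end{equation}
where $C_d:=2^{d-1}\sqrt d+2^d+1$. If \eqref{uniform} holds, then
$f^\circ_N(x)\to f^\circ(x)$ as $N\to\infty$ for every $x\in Q$, so that
Question \ref{question} has a positive answer.
\end{theorem}

\begin{remark}\label{reading}
Three points in the statement of \cite{KY} need care.

(a) It is asserted there that $\nabla_{w_j}E$ is always parallel to $w_j$, so that
\eqref{GD} keeps the directions fixed by itself. This is not so in general. For
\eqref{GD} with moving directions the rate is false, even with a constant depending on
$d$, $N$ and the initial directions (Proposition \ref{sharp}(ii)). Constancy of the
directions must therefore be read as part of the setting.

(b) The constant is called universal there, although the one produced by the proof
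depends on $N$ and on the directions. Ours is independent of $t$, $r$ and $W^0$.
No constant independent of $N$ exists (Proposition \ref{sharp}(i)).

(c) The limit is written there with open half spaces. The network equals $1$ on all of
$P_N$, so closed half spaces are the correct ones.
\end{remark}

Question \ref{question} also has a positive answer when the directions are free to move.

\begin{theorem}\label{moving}
Let $W^t$ be generated by \eqref{GD}. Assume \eqref{uniform}, and that
$\min_j|w_j^0|\to\infty$ as $N\to\infty$. Then for every $x\in Q$ there is $N_0(x)$ such that
\[
f_N(W^t,x)=f^\circ(x)\qquad\text{for all } N\geq N_0(x)\text{ and all } t\geq0 .
\]
In particular, $f_N^\circ(x)$ exists and equals $f^\circ(x)$ for $N\geq N_0(x)$.
\end{theorem}

For moving directions we make no claim about the limit $t\to\infty$ when $N<N_0(x)$.

\section{Proof of the main theorem}

Let $s_j(x):=h(-\tau_j\cdot x-1/2)$ be the distance from $x$ to the $j$-th half space.
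Integrating first in a coordinate in which $\tau_j$ has modulus at least $d^{-1/2}$,
we get
\begin{equation}\label{slab}
|\{x\in Q:0<s_j(x)<\epsilon\}|\leq K\epsilon,\qquad K:=2^{d-1}\sqrt d .
\end{equation}

For $p,q\geq0$ the right-hand side of \eqref{gate} is
$\frac12(p+q)-\frac12|p-q|=\min\{p,q\}$. Hence
\begin{equation}\label{formula}
f_N=\min\{1,z^1_1,\dots,z^1_N\}=h\big(1-\max_j a_js_j\big).
\end{equation}
In particular $0\leq f_N\leq1$, and $f_N=1$ on $P(W)$. Divide $Q\setminus P(W)$ into
sets $D_1,\dots,D_N$ according to the first index which attains the maximum.
On $D_j$ we have $s_j>0$, $f^\circ=0$ and $f_N=h(1-a_js_j)=h(w_j\cdot x+b_j)$.
Differentiation under the integral gives
\begin{equation}\label{gradient}
\nabla_{w_j}E=\int_{D_j}\Big(x+\frac{\tau_j}{2}\Big)f_N\,dx,\qquad
-\partial_{a_j}E=-\tau_j\cdot\nabla_{w_j}E=\int_{D_j}s_jf_N\,dx .
\end{equation}
This is legitimate when the $w_j$ are distinct, because the integrand of $E$ is
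uniformly Lipschitz in $W$, the function $h^2$ is $C^1$, and the numbers
$1,w_1\cdot x+b_1,\dots,w_N\cdot x+b_N$ are distinct for almost every $x$.
(If two weights coincide, $E$ need not be differentiable, and we let \eqref{gradient}
define the step. Any other way of sharing ties would serve equally well.)

A superscript $k$ will indicate evaluation at $W^k$, and $f^k:=f_N(W^k)$.
Since $a_j^{k+1}\geq\tau_j^k\cdot w_j^{k+1}$, both \eqref{radial} and \eqref{GD} satisfy
\begin{equation}\label{growth}
a_j^{k+1}-a_j^k\geq\int_{D_j^k}s_j^kf^k\,dx\geq0 .
\end{equation}

\begin{proposition}\label{key}
For either iteration and every $t\geq1$,
\[
\sum_{k=0}^{t-1}\int_{Q\setminus P(W^k)}f^k\,dx\leq C_dN\,t^{2/3}.
\]
\end{proposition}

\begin{proof}
Let $\epsilon:=t^{-1/3}$. Fix $j$, and let $e_k$ be the integral of $f^k$ over
$D_j^k\cap\{s_j^k\geq\epsilon\}$. By \eqref{growth}, we have
$\epsilon e_k\leq a_j^{k+1}-a_j^k$. Also $e_k=0$ if $a_j^k\geq1/\epsilon$, because
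$f^k=h(1-a_j^ks_j^k)$ on $D_j^k$. So either $e_0,\dots,e_{t-1}$ all vanish, or the last
index $m<t$ with $e_m>0$ satisfies $a_j^m<1/\epsilon$, and then
\[
\sum_{k<t}e_k\leq\frac{a_j^m-a_j^0}{\epsilon}+e_m\leq\epsilon^{-2}+2^d .
\]
The rest of $D_j^k$ has measure at most $K\epsilon$ by \eqref{slab}. Thus
\[
\sum_{k<t}\int_{D_j^k}f^k\,dx\leq K\epsilon t+\epsilon^{-2}+2^d\leq C_d\,t^{2/3},
\]
and it remains to sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Under \eqref{radial}, the functions $s_j$ and the polytope $P(W^k)=P_N$ do not change,
while $a_j^k$ is nondecreasing. By \eqref{formula}, $f^k$ is nonincreasing in $k$.
Hence Proposition \ref{key} gives
\[
\|f^t-\chi_{P_N}\|_{L^r(Q)}^r\leq\int_{Q\setminus P_N}f^t\,dx
\leq\frac1t\sum_{k<t}\int_{Q\setminus P_N}f^k\,dx\leq C_dN\,t^{-1/3}.
\]

For $x\in Q$, let $\Gamma_x\subset Q$ be the convex hull of $B\cup\{x\}$. It meets every
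neighbourhood of $x$ in a set of positive measure. If $x\in P_N$, then $f^t(x)=1$ for all
$t$. If $x\notin P_N$, then $|\Gamma_x\setminus P_N|>0$. Each $s_j$ is convex and vanishes
on $B$, so $s_j\leq s_j(x)$ and $f^t\geq f^t(x)$ on $\Gamma_x$. Therefore
\[
f^t(x)\,|\Gamma_x\setminus P_N|\leq\int_{Q\setminus P_N}f^t\,dy\to0\qquad(t\to\infty).
\]
This proves $f_N^\circ=\chi_{P_N}$ and \eqref{rate}.

Finally, $f_N^\circ=1$ on $B$. If $x\notin B$ and $x\in P_N$, then
$|P_N\setminus B|\geq|\Gamma_x\setminus B|>0$ by convexity of $P_N$. By \eqref{uniform},
this happens for only finitely many $N$.
\end{proof}

\appendix

\section{The moving direction case}\label{A}

Here we prove Theorem \ref{moving}. Put $R:=\sqrt d+1/2$.
By \eqref{slab} and \eqref{gradient},
\begin{equation}\label{step}
\int_{D_j}f_N\,dx\leq\frac{K}{a_j},\qquad|\nabla_{w_j}E|\leq\frac{KR}{a_j}.
\end{equation}

We first show that a step of \eqref{GD} does not increase $E$ if $a_j\geq2KR^2$ for all $j$.
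As for Lloyd's algorithm \cite{Ll}, we keep the partition fixed during the step.
On $P(W^t)$ the error cannot increase, since it is always $0$ on $B$ and is already $1$ on
$P(W^t)\setminus B$. Fix $j$, write $w=a\tau$ for $w_j^t$, let $g:=\nabla_{w_j}E(W^t)$, and put
\[
y:=w\cdot x+\frac{|w|}2+1,\qquad y':=(w-g)\cdot x+\frac{|w-g|}2+1 .
\]
On $D_j^t$ we have $f^t=h(y)$ and $f^{t+1}\leq h(y')$. By \eqref{step} and the inequality
$|w-g|\leq(|w-g|^2+a^2)/(2a)$,
\[
|y'-y|\leq R|g|\leq1,\qquad y'-y\leq-g\cdot\Big(x+\frac\tau2\Big)+\frac{|g|^2}{4a}.
\]
Taylor's formula gives
\[
\tfrac12h(y')^2-\tfrac12h(y)^2\leq h(y)(y'-y)+\tfrac12(y'-y)^2\chi_{\{y>-1\}},
\]
both sides being zero when $y\leq-1$. The set $D_j^t\cap\{y>-1\}$ has measure at most
$2K/a$ by \eqref{slab}. Integrating and using \eqref{gradient} and \eqref{step}, we obtain
\[
\frac12\int_{D_j^t}\big((f^{t+1})^2-(f^t)^2\big)dx
\leq\Big(-1+\frac{K}{4a^2}+\frac{KR^2}{a}\Big)|g|^2\leq0 .
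\]
The lengths $a_j^t$ are nondecreasing by \eqref{growth}. Hence, for large $N$, we have
$E(W^t)\leq E(W^0)$ for all $t$.

On $B$ there is nothing to prove. Let $x\in Q\setminus B$, and choose $\theta\in(0,1)$ with
$\theta x\notin B$. By the last paragraph of Section 3, $\theta x\notin P_N$ for large $N$,
that is, $s^0_j(x)>(\theta^{-1}-1)/2$ for some $j$. As $\min_ja_j^0\to\infty$, we get
$f_N(W^0,x)=0$ for large $N$. Since $x$ was arbitrary, dominated convergence gives
$E(W^0)\to0$ as $N\to\infty$.

Now let $N$ be large, and suppose that $f^t(x)>0$ for some $t$. The convex function
$\max_ja^t_js^t_j$ vanishes on $B$ and is less than $1$ at $x$, so it is at most $\theta$
on $\Gamma_{\theta x}$. Thus
\[
0<(1-\theta)^2\,|\Gamma_{\theta x}\setminus B|\leq2E(W^t)\leq2E(W^0),
\]
which is possible for only finitely many $N$. \qed

\section{Sharpness of the statement}\label{B}

Here we justify Remark \ref{reading}(a) and (b). Let $\tau_1^*,\dots,\tau_N^*$ be distinct unit
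vectors, let $P^*$ be the corresponding polytope, and put
$F_j:=\{y\in P^*:\tau_j^*\cdot y=-1/2\}$. The tangent point $-\tau_j^*/2$ is interior to $Q$
and to the other half spaces, so $F_j$ has area $\gamma_j>0$. Let
\[
\xi:=\frac12\int_{F_1}\Big(y+\frac{\tau_1^*}{2}\Big)dy .
\]
This vector is orthogonal to $\tau_1^*$. It vanishes exactly when $F_1$ touches $B$ at
its centroid, which is Lindel\"of's classical condition \cite{Li}.

\begin{proposition}\label{sharp}
{\rm(i)} For the iteration \eqref{radial} with directions $\tau_j^*$ and any initial lengths,
\[
\lim_{t\to\infty}t^{1/3}\|f^t-f_N^\circ\|_{L^r(Q)}^r
=\frac{2^{1/3}}{r+1}\sum_{j=1}^N\gamma_j^{2/3}.
\]
There are directions satisfying \eqref{uniform} for which this tends to infinity with $N$.

{\rm(ii)} Let $\xi\neq0$, and run \eqref{GD} from $w_j^0=L\tau_j^*$. There is no constant $C$
such that, for every large $L$, some function $u_L$ satisfies
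$\|f^t-u_L\|_{L^1(Q)}\leq Ct^{-1/3}$ for all $t\geq1$.
There are directions satisfying \eqref{uniform} with $\xi\neq0$ for every $N\geq2$.
\end{proposition}

\begin{proof}
Let $\varphi$ be continuous on $[0,1]\times\mathbb{R}^d$ with $\varphi(0,\cdot)=0$.
If $a_i\to\infty$ and $\tau_i\to\tau_i^*$ for all $i$, then
\begin{equation}\label{limit}
a_j\int_{D_j}\varphi(f_N(W,x),x)\,dx\to\int_0^1\!\int_{F_j}\varphi(v,y)\,dy\,dv .
\end{equation}
Indeed, substitute $x=Uy-(1-v)\tau_j/a_j$, where $\tau_j^*\cdot y=-1/2$, $0<v<1$, and $U$ is a
rotation which takes $\tau_j^*$ to $\tau_j$ and tends to the identity. Then $x\to y$.
If $y$ is in the relative interior of $F_j$, then eventually $x\in D_j$ and $f_N(W,x)=v$.
If $y\notin\overline{F_j}$, then eventually $x\notin Q$ or $f_N(W,x)=0$.
Dominated convergence gives \eqref{limit}.

(i) Applying Theorem \ref{main} at a point of $Q$ where only $s_j$ is positive, we see that
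$a_j^t\to\infty$. By \eqref{gradient} and \eqref{limit} with $\varphi=v(1-v)$, we have
$(a_j^t)^2(a_j^{t+1}-a_j^t)\to\gamma_j/6$, and hence $(a_j^t)^3/t\to\gamma_j/2$.
The formula now follows from \eqref{limit} with $\varphi=v^r$.

Take for the directions the first $N$ terms of a dense sequence of distinct unit vectors.
Then $P_N\to B$ in the Hausdorff distance, so $\max_j\gamma_j\to0$, while $\sum_j\gamma_j$
tends to the area of $\partial B$. Therefore
$\sum_j\gamma_j^{2/3}\geq(\max_j\gamma_j)^{-1/3}\sum_j\gamma_j\to\infty$.

(ii) By \eqref{gradient} and \eqref{limit}, $a_1\nabla_{w_1}E\to\xi$ in the above limit.
In particular the gradient is not parallel to $w_1$. Choose
$0<\eta<\frac12\min_{i\neq j}|\tau_i^*-\tau_j^*|$ so small that
$|a_1\nabla_{w_1}E-\xi|\leq|\xi|/2$ whenever $a_i\geq1/\eta$ and $|\tau_i-\tau_i^*|\leq\eta$
for all $i$. Let $L\geq1/\eta$.

Suppose that $\max_i|\tau_i^t-\tau_i^*|\leq\eta$ for all $t$. Then each step of $w_1^t$ has
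length at least $|\xi|/(2a_1^t)$ and lies in the convex cone of vectors making an angle at most
$\pi/6$ with $-\xi$. This forces $a_1^t\to\infty$, and the limit points of $\tau_1^t$ lie in the
same cone. They are at distance at least $1>\eta$ from $\tau_1^*$, a contradiction.
So there is a first time $T_L$ at which $\max_i|\tau_i^t-\tau_i^*|>\eta$.

Let $L\to\infty$. All steps have length at most $KR/L$ by \eqref{step}. Hence $T_L\to\infty$,
and $f^t\to\chi_{P^*}$ in $L^1$ for each fixed $t$. Along a subsequence,
$\tau_i^{T_L}\to\tau_i'$ with $\max_i|\tau_i'-\tau_i^*|=\eta$, and $f^{T_L}\to\chi_{P'}$ in
$L^1$, where $P'$ is the polytope of the $\tau_i'$. If $C$ existed, the triangle inequality
would give $\|\chi_{P^*}-\chi_{P'}\|_{L^1}\leq Ct^{-1/3}$ for every $t$, so that $P'=P^*$ up to
a null set. But some $\tau_i'$ differs from all the $\tau_j^*$. The point $-\tau_i'/2$ is then
interior to $P^*$, while $P'$ misses half of every ball centred there. Hence $C$ does not exist.

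For an example, take $N-1$ directions from the dense sequence, and let
$\tau_N^*:=\tau_1^*\cos\alpha+e\sin\alpha$ with a unit vector $e\perp\tau_1^*$.
On $F_1$ the last half space imposes the constraint $e\cdot y\geq-\frac12\tan(\alpha/2)$.
So $e\cdot\xi=\frac12\int_{F_1}e\cdot y\,dy>0$ for small $\alpha>0$.
\end{proof}

\end{document}
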